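# ON-POLICY SAMPLING IN RLHF: WHEN ONLINE TRAINING RECOVERS THE SOCIAL CHOICE AXIOMS WITHOUT INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bradley–Terry reward learning on a fixed dataset can violate Pareto optimality, majority consistency, pairwise majority consistency, and Condorcet consistency. Majority labels restore these axioms when the reward model interpolates the candidate set, but this takes several labelers per comparison and says nothing about unseen prompts. We show that on-policy sampling can replace both requirements.

We study online RLHF with the unmodified loss, one random labeler per comparison, and one linear reward shared by all prompts. Suppose that some linear reward represents the pairwise majorities. Suppose also that a prompt's responses are independent draws from a bounded density with bounded support, or fill a convex set without corners with density comparable to uniform. If the KL coefficient is below a threshold proportional to the majority margin, stochastic gradient descent converges in direction to the majority reward almost surely, from every initialization and for every constant step size. For sampled responses, the probability that an axiom fails on a new prompt is $O(\log t/\sqrt t)$ after $t$ labels.

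Further results concern the population dynamics. For linear labelers and isotropic responses, Pareto optimality holds at all times. If the labelers are also pairwise positively correlated, the limiting rule as the KL coefficient vanishes is Kemeny's. With normalized rewards and densities bounded above and below on a convex body, polynomial rewards of every degree approximately recover any majority ranking given by an indecomposable polynomial in the class.

## 1 INTRODUCTION

Reinforcement Learning from Human Feedback (RLHF) turns the judgments of many labelers into one reward, usually by minimizing the Bradley–Terry (BT) loss. It is therefore a voting rule, and it can be tested against Pareto optimality (PO), majority consistency (MC), pairwise majority consistency (PMC), and Condorcet consistency (CC).

The results have been mostly negative. Unrestricted BT implements the Borda count (Siththaranjan et al., 2024). Linear rewards can fail PO and PMC even when a linear reward represents the majority ranking (Ge et al., 2024). So can polynomial rewards of any fixed degree, and uniformly distributed comparison directions repair PO for linear rewards but not PMC (Hollender & Kraiczy, 2026).

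Our starting point is Anonymous (2026), who recover all four axioms from two ingredients: majority labels, and enough capacity to interpolate a fixed candidate set. Their experiments indicate that reward models which generalize are far from interpolation, and they identify such models as the main open direction. This leaves the question:

*Can standard RLHF satisfy the axioms on unseen prompts, with one labeler per comparison and a reward model far too small to interpolate the data?*

These analyses all fix the comparisons before training. In online RLHF, the current policy generates the next comparisons (Bai et al., 2022; Guo et al., 2024). We show that this feedback changes the voting rule. Table 1 summarizes the results.

**Table 1:** Axioms of BT reward learning. The response models (S) and (C), the flows, and the margin $\gamma$ are defined in Section 2, and $\beta$ is the KL coefficient.

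| Reward model | Training | Condition | Outcome | Source |
|---|---|---|---|---|
| Linear | Offline | worst-case candidates | PO and PMC fail | Ge et al. (2024) |
| Linear | Offline | uniform directions | PO holds, PMC fails | Hollender & Kraiczy (2026) |
| Interpolating | Offline, majority labels | fixed candidates, no majority ties | all four | Anonymous (2026) |
| Linear | Online, single labels | bounded (S) or (C), majority reward exists, $\beta\le\gamma/L$ | all four in the limit, on new prompts | **Theorem 3.1** |
| Linear | Online flow | isotropic responses, linear labelers | PO at all times | **Theorem 4.1** |
| Linear | Online flow | as above, acute labelers, $\beta\to0$ | Kemeny's rule | **Theorem 4.1** |
| Polynomial | Normalized online flow | (S) with two-sided density bounds, indecomposable majority reward, $\beta\to0$ | all four in the limit, on new prompts | **Theorem 5.1** |

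**Main technical result: exact recovery at a fixed KL coefficient.** In both response models, online RLHF finds the majority reward whenever one exists and $\beta$ is below a positive threshold (Section 3). The labels need not follow a BT model, and no annealing, projection, or step-size schedule is used. For Gaussian pairs we determine the threshold of the population flow exactly: $\beta=0.1$ suffices whenever every majority is at least 56%.

**Sampling selects the rule.** With isotropic responses and linear labelers, offline BT returns the mean of the labelers' directions. If these directions are pairwise acute, the online flow approaches their spherical median as $\beta\to0$, and this median is the Kemeny reward (Section 4). With a normalized reward and responses in a ball, the same limit holds for nonuniform reference policies.

### 1.1 Related Work

Ge et al. (2024) obtain PO and PMC from a combinatorial rule, and An et al. (2026) obtain Copeland's and Kemeny's rules by changing the loss. Calandriello et al. (2024) connect online identity preference optimization (IPO) with Nash learning. Chen et al. (2026) study sampling for one prompt and unrestricted policies. They show that suitable sampling makes IPO rank a Condorcet winner first, while on some transitive profiles no sampling distribution yields the majority ranking. Kim et al. (2026) study the convergence speed of on-policy training. We ask which rule a shared, restricted reward implements under the standard loss.

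The mechanism is related to active learning. Mussmann & Liang (2018) show that uncertainty sampling descends a smoothed zero-one loss, and they prove convergence to stationary points. Yan & Zhang (2017) and Diakonikolas et al. (2020) learn halfspaces under bounded label noise by focusing on a band around the current boundary, with a width set by the algorithm. We borrow this localization idea and the perceptron bookkeeping of Novikoff (1962). Here the policy creates the band, and we must show that it narrows on its own. Garg et al. (2019) show that local voting dynamics can converge to geometric medians. Our PO statement is a dynamic counterpart of the uniform-coverage theorem of Hollender & Kraiczy (2026).

## 2 PRELIMINARIES

**Preferences.** A random prompt $x$ has responses $\mathcal Y_x$, features $\phi(x,y)\in\mathbb R^d$ with $d\ge2$, and a reference policy $\pi_{\rm ref}$. There are $m$ labelers. For a comparison $(x,y,y')$, write
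$$v=\phi(x,y)-\phi(x,y'),\qquad M=2\,\mathcal P(y\succ y'\mid x)-1,$$
where $\mathcal P$ is the share of labelers preferring $y$. Preferences are arbitrary unless we call the labelers *linear*. In that case labeler $i$ has a unit vector $u_i$, and $M=M(v)=\frac1m\sum_i\operatorname{sgn}\langle u_i,v\rangle$.

**Online RLHF.** The reward $\langle\theta,\phi\rangle$ has the optimal KL-regularized policy
$$\pi_w(y\mid x)\propto\pi_{\rm ref}(y\mid x)\,e^{\langle w,\phi(x,y)\rangle},\qquad w=\theta/\beta .$$
Each round draws a prompt and two independent responses from $\pi_w$. If the responses are identical, the whole draw is repeated. We write $\mathbb E_w$ for expectation over the resulting comparison.

One uniformly random labeler gives an outcome $o\in\{\pm1\}$ with conditional mean $M$. The learner takes a gradient step of size $2\beta\eta$ on the BT loss $\log(1+e^{-o\langle\theta,v\rangle})$. In terms of $w$,
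$$w_{t+1}=w_t+\eta\big(o_t-\tanh(\beta\langle w_t,v_t\rangle/2)\big)v_t. \tag{2.1}$$
This is also online direct preference optimization with a log-linear policy. Its population version is the *flow*
$$\dot w=F(w):=\mathbb E_w\big[\big(M-\tanh(\beta\langle w,v\rangle/2)\big)v\big],\qquad w(0)=0. \tag{2.2}$$
The *normalized flow* instead keeps $\|\theta\|=1$ and follows $\dot\theta=(I-\theta\theta^\top)F(\theta/\beta)$.

**Definition 2.1** (Response models). Fix $B\ge1$.

* **(S) Sampled candidates.** A prompt consists of a context and $n\ge2$ candidates, each with reference probability at least $1/B$. Given the context, their features are i.i.d. After subtracting a context-dependent center, every orthogonal projection of the feature law onto a plane has density at most $Be^{-\|z\|/B}$. Set $p=0$.
* **(C) A continuum of responses.** Here $\phi(x,y)=y$, and $\mathcal Y_x$ is a compact convex set of diameter at most $B$ that is a union of closed balls of radius $1/B$. The density of $\pi_{\rm ref}(\cdot\mid x)$ relative to the uniform law on $\mathcal Y_x$ lies in $[1/B,B]$. Set $p=1/2$.

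Model (S) allows arbitrary context-dependent densities that are uniformly bounded and have uniformly bounded support. They may be asymmetric or have disconnected support. It also allows standard Gaussian features, with $B$ independent of $d$. In both models $F$ is continuously differentiable, by dominated convergence.

### 2.1 Social Choice on Unseen Prompts

On a candidate set, PO asks that unanimous comparisons be respected. MC asks that the top choice of a majority be ranked first. CC asks the same for a candidate that wins every pairwise majority contest. PMC asks that the majority relation be returned when it is a ranking. A reward that agrees with all pairwise majorities satisfies all four.

**Definition 2.2** (Majority reward). A unit vector $\theta^\star$ is a *majority reward with margin* $\gamma>0$ if $M\operatorname{sgn}\langle\theta^\star,v\rangle\ge\gamma$ whenever $\langle\theta^\star,v\rangle\neq0$.

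This is the feasibility hypothesis in the PMC axiom of Ge et al. (2024), imposed across prompts. Strict majorities automatically have margin at least $1/m$.

For an odd number of linear labelers, either a majority reward exists or the majority relation on $\mathbb R^d$ has a cycle (Appendix B.5). In the second case no reward of any capacity represents it.

## 3 LINEAR REWARD MODELS

We first describe on-policy comparisons. Write $w=\kappa\omega$ with $\kappa\ge0$ and $\|\omega\|=1$.

**Lemma 3.1** (Localization). *There are $L,c>0$, depending only on $(n,B)$ in model (S) and on $(d,B)$ in model (C), such that for every $w$ and every unit vector $a$,*
$$\mathbb E_w\langle w,v\rangle^2\le L^2,\qquad \mathbb E_w|\langle w,v\rangle\langle a,v\rangle|\le L\,\mathbb E_w|\langle a,v\rangle|, \tag{3.1}$$
$$\mathbb E_w|\langle a,v\rangle|\ge c\left(\frac{\sin\angle(a,\omega)}{(1+\kappa)^p}+\frac1{1+\kappa}\right). \tag{3.2}$$

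Thus compared responses are nearly tied in direction $\omega$, and much farther apart in other directions.

**Theorem 3.1** (Recovery of the majority reward). *Assume model (S) or (C). Let $\theta^\star$ be a majority reward with margin $\gamma$, and let $0<\beta\le\gamma/L$.*

*(a) The flow satisfies $\angle(w(t),\theta^\star)=O(t^{-(1-p)/2})$.*

*(b) Suppose feature differences are uniformly bounded. For every $w_0$ and every $\eta>0$, the iterates (2.1) satisfy, almost surely,*
$$\angle(w_t,\theta^\star)=O\big(t^{-(1-p)/2}\log t\big).$$

*The same bounds hold for the probability that the current reward violates PO, MC, PMC, or CC on a new candidate set. This set consists of the candidates of a new prompt in (S), and of a fixed number of reference samples for a new prompt in (C).*

### 3.1 Why Does On-Policy Sampling Change the Rule?

Two terms move the reward along $\theta^\star$ in Eq. (2.2). The label term $M\langle\theta^\star,v\rangle$ is never negative, because the majority agrees with $\theta^\star$. The $\tanh$ term fits the size of the vote share. Offline training stops where these terms balance, and that point can reverse majorities.

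On-policy reward gaps are only of order $\beta$, however large the reward becomes. For small $\beta$ the second term therefore never balances the first. The reward keeps growing, which narrows the comparisons further and makes each step smaller in angle.

### 3.2 Scope of the Guarantee

Both the bound on $\beta$ and some diversity of prompts are needed. With $\sigma$ the logistic function, define
$$\Gamma(\beta)=\frac1{\log2}\int_0^\infty \xi\,\sigma'(\xi)\tanh(\beta\xi/2)\,d\xi\ \le\ \frac{\pi^2\beta}{12\log 2}.$$

**Proposition 3.1** (Sharp threshold). *Consider (S) with two standard Gaussian candidates and a uniform reference. If $\Gamma(\beta)<\gamma$, the flow converges in direction to the majority reward for every electorate that has one with margin $\gamma$. If $\Gamma(\beta)>\gamma$, this fails for some linear electorate.*

Since $\Gamma(0.1)<0.12$, majorities of 56% suffice at $\beta=0.1$, in every dimension.

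**Proposition 3.2** (Finitely many prompts). *There are three two-candidate prompts in $\mathbb R^2$ and three linear labelers with a majority reward such that, for every $\beta>0$ and $t>0$, the flow violates PMC on some prompt.*

When no majority reward exists, we can still compare with the best linear reward. For linear labelers, define
$$\operatorname{def}(\theta)=\sup\left\{\frac{|\langle\theta,v\rangle|}{\|\theta\|\|v\|}:\ v\ne0,\ M(v)\langle\theta,v\rangle\le0\right\}.$$
This is the largest normalized reward gap that $\theta$ assigns without majority support.

**Proposition 3.3** (Arbitrary linear electorates). *Assume (S), $\|v\|\le R$, linear labelers, and $\beta\le1/(mL)$. The flow satisfies*
$$\limsup_{t\to\infty}\operatorname{def}(w(t))\le C\inf_{\theta\neq0}\operatorname{def}(\theta),$$
*where $C$ depends only on $n,B,R,m$.*

Appendices A and B prove the results of this section.

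## 4 PARETO OPTIMALITY AND THE KEMENY RULE

In this section the labelers are linear. A direction $a$ is *unanimous* if $\langle u_i,a\rangle>0$ for all $i$. Define
$$K(\theta)=\frac1m\sum_i\angle(\theta,u_i).$$
The value $K(\theta)/\pi$ is the probability that $\theta$ disagrees with a random labeler on a uniformly random comparison direction. Its unit minimizers form the set $\mathcal K$ of *Kemeny rewards*. They respect every unanimous direction, and $\mathcal K=\{\theta^\star\}$ when a majority reward on $\mathbb R^d$ exists (Appendix C.1).

Call the labelers *acute* if $\langle u_i,u_j\rangle>0$ for all $i,j$. Equivalently, any two agree on more than half of all directions. The *isotropic models* are (S) with standard Gaussian features and (C) with the unit ball, each with a uniform reference.

**Theorem 4.1** (Pareto optimality and the Kemeny limit).

*(a) In an isotropic model, for every linear electorate, every $\beta>0$, and every $t>0$, the flow satisfies $\langle w(t),a\rangle>0$ for all unanimous $a$.*

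*(b) In an isotropic model with acute labelers, the flow satisfies*
$$\lim_{\beta\to0}\ \limsup_{t\to\infty}\ \angle(w(t),\mathcal K)=0 .$$

*(c) Consider (C) with the unit ball, any equicontinuous family of reference densities, and acute labelers. Start the normalized flow at any fixed reward that is positive on at least one unanimous direction. Then the limit in (b) holds.*

By Theorems 3.1 and 4.1(a), the isotropic flow with $\beta\le1/(mL)$ always satisfies PO, and in the limit satisfies PMC whenever PMC is feasible. Part (c) dispenses with uniform coverage. As the policy concentrates, its comparisons become uniform around the reward direction, whatever the reference density.

Offline training gives a different rule. Under isotropic reference sampling, $\mathbb E_0[Mv]$ is a positive multiple of $\sum_iu_i$, and $\mathbb E_0[\tanh(\langle\theta,v\rangle/2)v]$ is a positive multiple of $\theta$. Any finite offline optimum therefore points along the mean labeler. With two labelers at $u$ and one at $u'\perp u$, it reverses a fraction $\arctan(1/2)/\pi\approx15\%$ of the majorities, even with infinite data. The online flow with small $\beta$ reverses none in the limit.

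## 5 POLYNOMIAL REWARD MODELS

Can extra capacity undo the guarantee? Polynomial features need not satisfy Lemma 3.1, since many different polynomials induce the same ranking. A version of the result nevertheless holds at every degree.

Consider (S) with feature densities supported on a fixed convex body $\Omega\subset\mathbb R^d$ and taking values in $[1/B,B]$ there. Let $V_k$ be the space of polynomials of degree at most $k$ with mean zero under the uniform law on $\Omega$, with the corresponding $L^2$ inner product. We parametrize rewards in an orthonormal basis of $V_k$, which replaces $\phi$ in Eq. (2.2).

A nonconstant polynomial is *indecomposable* if it is not of the form $h\circ q$ for a polynomial $q$ and a univariate polynomial $h$ of degree at least two. Every nonconstant linear function is indecomposable.

**Theorem 5.1** (Recovery at every degree). *In this setting, fix $k\ge1$. Suppose that, for an indecomposable $r^\star\in V_k$, a strict majority prefers one response to another whenever its features have a larger value of $r^\star$. Start the normalized flow at the first gradient direction $F(0)/\|F(0)\|$.*

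*For every $\varepsilon>0$ there is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all sufficiently large $t$, the reward ranks the candidates of a new prompt in majority order with probability at least $1-\varepsilon$. On that event it satisfies all four axioms.*

In particular, a linear majority reward is recovered at every degree, with no interpolation threshold. The proof is in Appendix D.

## 6 CONCLUSION

Under the conditions above, on-policy sampling gives the standard BT loss majority guarantees that it lacks offline. These guarantees use one labeler per comparison and extend to unseen prompts.

The analysis assumes an exact policy step, fixed features, and no replay of old comparisons. Only Theorem 3.1(b) treats the stochastic iterates. When no majority reward exists, our PO results need the geometry of Section 4, and we do not claim PO for general response distributions. Learned features and replay remain open.

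## A PROOF OF THE LOCALIZATION LEMMA

In all appendices, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $w$ or $t$. Write $a=\omega\cos\alpha+\omega'\sin\alpha$, with $\omega'$ a unit vector orthogonal to $\omega$.

### A.1 Sampled Candidates

Let $\pi_i$ be the policy probability of candidate $i$, and let $Z=\mathbb E\sum_{i\ne j}\pi_i\pi_j$ be the probability that a draw is kept. We first show that
$$Z\ge c/(1+\kappa). \tag{A.1}$$

Condition on the context and center the features. The variables $\xi_i=\langle\omega,\phi_i\rangle$ are i.i.d. Let $\mu$ be a median, and choose $R_0=R_0(B)$ with $\Pr(|\xi_i|>R_0)\le1/4$. Divide $[-R_0,R_0]$ into $N\le C(1+\kappa)$ intervals of length at most $1/(1+\kappa)$. Those meeting $[\mu,\infty)$ have total mass at least $1/4$.

By Cauchy–Schwarz, with probability at least $2^{2-n}/(16N)$ the values $\xi_1,\xi_2$ lie in the same such interval and all other $\xi_j$ are at most $\mu$. On this event $\kappa\xi_1$ and $\kappa\xi_2$ are within $1$ of $\max_j\kappa\xi_j$, so $\pi_1,\pi_2\ge1/(eB)$. This proves (A.1).

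In the other direction,
$$\pi_i\pi_j\le\min(\pi_i/\pi_j,\ \pi_j/\pi_i)\le Be^{-|\langle w,\phi_i-\phi_j\rangle|}. \tag{A.2}$$
By convolution, every planar projection of $\phi_i-\phi_j$ has density at most $Ce^{-\|z\|/C}$. Combining this with (A.1) and (A.2), the vector
$$\zeta=\big((1+\kappa)\langle\omega,v\rangle,\ \langle\omega',v\rangle\big)$$
has on-policy density at most $Ce^{-\|\zeta\|/C}$. Here the Jacobian of the rescaling cancels the factor $1+\kappa$ from $1/Z$.

Hence, for nonzero $b\in\mathbb R^2$, the variable $\langle b,\zeta\rangle$ has density at most $C/\|b\|$, and
$$c\|b\|\le\mathbb E_w|\langle b,\zeta\rangle|\le\big(\mathbb E_w\langle b,\zeta\rangle^2\big)^{1/2}\le C\|b\|.$$
The variable $\langle w,v\rangle$ corresponds to $b=(\kappa/(1+\kappa),0)$. The variable $\langle a,v\rangle$ corresponds to $b=(\cos\alpha/(1+\kappa),\sin\alpha)$, whose norm is at least $\max\{\sin\alpha,1/(1+\kappa)\}$. This gives (3.2), and Cauchy–Schwarz gives (3.1).

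### A.2 A Continuum of Responses

Fix $x$, and let $U$ have density proportional to $e^{\langle w,y\rangle}$ on $\mathcal Y_x$. The density of $\pi_w(\cdot\mid x)$ relative to $U$ lies in $[B^{-2},B^2]$. It therefore suffices to prove the inequalities for two independent draws from $U$, and then to average over $x$.

We use two facts. If a random vector in $\mathbb R^d$ has a log-concave density $f$, then $\log f$ evaluated at that vector has variance at most $d$ (Fradelizi et al., 2016). A real log-concave variable $X$ satisfies $\|X\|_2\le C\|X\|_1$ with an absolute constant (Borell, 1974). The first fact gives $\mathbb E\langle w,v\rangle^2\le2d$. The second, applied to $\langle a,v\rangle$ and combined with Cauchy–Schwarz, gives the rest of (3.1).

For (3.2), consider the cap of points of $\mathcal Y_x$ where $\langle w,\cdot\rangle$ is within $1$ of its maximum. Let $W$ be its width in direction $a$, and let $g$ be the density of $\langle a,y\rangle$ under $U$. Given $s$, choose $q$ in the cap with $|\langle a,q\rangle-s|\ge W/2$.

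For $\lambda\in[0,1]$, the map $y\mapsto(1-\lambda)y+\lambda q$ sends the slice $\langle a,y\rangle=s$ into another slice of $\mathcal Y_x$. It multiplies area by $(1-\lambda)^{d-1}$ and lowers $\langle w,y\rangle$ by at most $1$. Thus
$$g\big((1-\lambda)s+\lambda\langle a,q\rangle\big)\ge e^{-1}(1-\lambda)^{d-1}g(s).$$
Integrating in $\lambda$ gives $g(s)\le2ed/W$. The density of $\langle a,v\rangle$ obeys the same bound, so $\mathbb E|\langle a,v\rangle|\ge cW$.

A maximizer of $\langle\omega,\cdot\rangle$ is the top point of a ball of radius $1/B$ inside $\mathcal Y_x$. Our cap contains the cap of this ball of height $1/(B(1+\kappa))$. It therefore contains a segment of that length parallel to $\omega$, and a segment of length $1/(B\sqrt{1+\kappa})$ parallel to $\omega'$. Hence
$$BW\ge\max\left\{\frac{|\cos\alpha|}{1+\kappa},\ \frac{\sin\alpha}{\sqrt{1+\kappa}}\right\}.$$
Since $|\cos\alpha|+\sin\alpha\ge1$, this proves (3.2). □

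## B PROOFS AND FURTHER RESULTS FOR LINEAR REWARD MODELS

### B.1 Proof of Theorem 3.1

Put $\alpha=\angle(w,\theta^\star)$ and
$$A=\langle w,\theta^\star\rangle,\qquad D=\|w-A\theta^\star\|,\qquad S=\mathbb E_w|\langle\theta^\star,v\rangle|.$$
Using $z\tanh z\ge0$, $|\tanh z|\le|z|$, and (3.1),
$$\langle w,F(w)\rangle\le L,\qquad \langle\theta^\star,F(w)\rangle\ge(\gamma-\beta L/2)S\ge\gamma S/2. \tag{B.1}$$

**The flow.** The first inequality gives $\kappa^2\le2Lt$, so the flow exists for all time. The second, with (3.2), gives $\dot A\ge c/(1+\kappa)$. For $t\ge1$ we therefore have $A\ge c\sqrt t$ and $\cos\alpha\ge c$. Since $A\sin\alpha=D\cos\alpha$,
$$\frac{d}{dt}D^2\le2L-\gamma AS\le2L-c\,D\,t^{-p/2}.$$
Thus $D=O(t^{p/2})$, and $\tan\alpha=D/A$ proves (a).

**Growth of the iterates.** Let $\|v\|\le R$, so each step has norm at most $J=2\eta R$. Write $\mathbb E_t$ for conditional expectation given the past.

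We use the martingale strong law (Hall & Heyde, 1980, Theorem 2.18). If $U_t>0$ is known at time $t$ and increases to infinity, and martingale differences $X_{t+1}$ satisfy $\sum_t\mathbb E_tX_{t+1}^2/U_t^2<\infty$, then $\sum_{j\le t}X_{j+1}=o(U_t)$ almost surely.

The increments of $\kappa_t^2$ have conditional mean at most $2\eta L+J^2$. Their conditional second moments are bounded, by (3.1). Hence $\kappa_t\le C\sqrt t$ for all large $t$, almost surely. By (3.2), $U_t:=\sum_{j\le t}S_j\ge c\sqrt t$ for all large $t$.

The increments of $A_t$ have conditional mean at least $\eta\gamma S_t/2$ and conditional variance at most $4\eta^2RS_t$. Since $\sum_tS_t/U_t^2<\infty$, the martingale part of $A_{t+1}$ is $o(U_t)$. There are therefore deterministic $c_1,C_1>0$ such that, almost surely, for all large $t$,
$$c_1\sqrt t\le A_t\le\kappa_t\le C_1\sqrt t. \tag{B.2}$$

**The orthogonal component.** Whenever (B.2) holds, the computation for the flow gives
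$$\mathbb E_t[D_{t+1}^2-D_t^2]\le C-c\,D_t\,t^{-p/2}.$$
Also $D_{t+1}-D_t\le(D_{t+1}^2-D_t^2)/(2D_t)$. So there are $c_2,C_2>0$ such that, if $t\le T$, (B.2) holds, and $D_t>C_2T^{p/2}$, then
$$\mathbb E_t[D_{t+1}-D_t]\le-\delta_T,\qquad\delta_T=c_2T^{-p/2}.$$

Let $N_t$ be the martingale part of $D_t$. Its increments are bounded by $2J$. Put $H_T=12J^2\log T/\delta_T$. For $j<T$, Azuma's inequality gives
$$\Pr\big[N_T-N_j\ge H_T+\delta_T(T-j)/2\big]\le e^{-H_T\delta_T/(4J^2)}=T^{-3}.$$
By Borel–Cantelli, almost surely none of these events occurs for large $T$.

Take such a $T$, large enough that (B.2) holds on $[T/2,T]$. Let $j$ be the least integer in $[T/2,T]$ such that $D_t>C_2T^{p/2}$ for all $j\le t<T$. Then
$$D_T\le D_j+H_T-\delta_T(T-j)/2 .$$
If $j=\lceil T/2\rceil$, the right side is at most $C_1\sqrt T+H_T-cT^{1-p/2}$, which is negative for large $T$. Hence $j>\lceil T/2\rceil$, and minimality gives $D_j\le C_2T^{p/2}+J$. It follows that $D_T=O(T^{p/2}\log T)$. With (B.2), this proves (b).

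**New prompts.** A pair is misordered only if the projection of its difference onto a plane containing $w$ and $\theta^\star$ lies in a double wedge of angle $\alpha$. For a new candidate set in either model, this projection has density at most $Ce^{-\|z\|/C}$. The wedge thus has probability $O(\alpha)$. A union bound over pairs completes the proof. □

### B.2 Proof of Proposition 3.1

The on-policy density of $v$ is proportional to $\sigma'(\langle w,v\rangle)e^{-\|v\|^2/4}$. For $\kappa>0$, let $\xi=|\langle w,v\rangle|$. After weighting by $|\langle\theta^\star,v\rangle|$, the density of $\xi$ is proportional to
$$\xi\sigma'(\xi)\cdot e^{-\xi^2/(4\kappa^2)}\cdot\mathbb E\big|\cos\alpha+(\kappa/\xi)G\sin\alpha\big|,\qquad G\sim N(0,2).$$
The last factor is an even convex function of $1/\xi$, so the last two factors are nonincreasing in $\xi$. This law is therefore stochastically dominated by the density $\xi\sigma'(\xi)/\log2$. Consequently
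$$\langle\theta^\star,F(w)\rangle\ge(\gamma-\Gamma(\beta))S,$$
and this also holds at $w=0$. If $\Gamma(\beta)<\gamma$, the flow argument of Appendix B.1 applies.

Now suppose $\Gamma(\beta)>\gamma$. Choose positive rationals $\gamma',\epsilon$ with $\gamma\le\gamma'-\epsilon$ and $\gamma'+\epsilon<\Gamma(\beta)$. Place labelers at $\theta^\star$, $-\theta^\star$, and $u\perp\theta^\star$ so that
$$M(v)=\gamma'\operatorname{sgn}\langle\theta^\star,v\rangle+\epsilon\operatorname{sgn}\langle u,v\rangle .$$
Then $\theta^\star$ is a majority reward with margin $\gamma$. As $\kappa\to\infty$,
$$\langle w,F(w)\rangle\le\mathbb E_w\big[(\gamma'+\epsilon-\tanh(\beta\xi/2))\xi\big]\longrightarrow2\log2\,\big(\gamma'+\epsilon-\Gamma(\beta)\big)<0 .$$
So the trajectory is bounded.

If its direction converged to $\theta^\star$, it would approach a compact part of the ray $\{\kappa\theta^\star:\kappa\ge0\}$. On this ray, symmetry gives $\langle u,F\rangle=\epsilon\,\mathbb E|G|>0$. Then $\langle u,w(t)\rangle$ would be unbounded, a contradiction. □

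### B.3 Proof of Proposition 3.2

Take differences $v_1=(1,0)$, $v_2=(0,1)$, and $v_3=(1,-2)$, with prompt probabilities $10/21$, $10/21$, and $1/21$ and uniform references. Two labelers have direction $(3,1)$, and one has direction $(-1,1)$. The margins are $1/3$, $1$, and $1/3$, so $(3,1)$ is the direction of a majority reward.

On the line $w_1=w_2=s$, all three prompts are kept with the same probability $2\sigma'(s)$. There $F_2-F_1$ is a positive multiple of
$$\tfrac{20}{3}-\big(1+3\tanh(\beta s/2)\big)>0 .$$
Hence $w_2>w_1$ for all $t>0$. Agreement with the majorities on $v_1$ and $v_3$ would require $w_1>0$ and $w_1>2w_2$, which is impossible. □

### B.4 Proof of Proposition 3.3

Fix any unit vector $\theta^\star$, put $\delta=\operatorname{def}(\theta^\star)$, and use the notation of Appendix B.1. The definition of the defect gives
$$\operatorname{def}(w)\le\delta+\alpha,\qquad M(v)\langle\theta^\star,v\rangle\ge\tfrac1m|\langle\theta^\star,v\rangle|-2\delta R .$$
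If $\delta=0$, apply Theorem 3.1. Otherwise put $\delta'=2\delta R$. As in (B.1), there is $c_1>0$ with
$$\dot A\ge c_1\Big(\sin\alpha+\frac1{1+\kappa}\Big)-\delta'\ge\frac{c_1}{2(1+|A|)}-\delta' .$$
The second inequality holds because either $\sin\alpha\ge1/2$ or $\kappa\le2|A|$.

Defects are at most $1$, so we may assume $\delta'\le c_1/8$. Put $A_0=c_1/(4\delta')\ge2$. Then $\dot A\ge\delta'/3$ whenever $|A|\le A_0$, so eventually $\kappa\ge A\ge A_0$. From then on $\dot\kappa\le L/A_0$, and
$$\frac d{dt}\cos\alpha=\frac{\dot A-\dot\kappa\cos\alpha}{\kappa}\ge\frac{c_1\sin\alpha-(1+4L/c_1)\delta'}{\kappa}.$$
We have $\alpha<\pi/2$, and $\int dt/\kappa=\infty$ because $\kappa^2\le2Lt$. Hence $\limsup_t\alpha\le C\delta$. Taking the infimum over $\theta^\star$ proves the claim. □

### B.5 Acyclic Majorities of Linear Labelers Are Linear

Let $m$ be odd. Call $v$ generic if it is orthogonal to no $u_i$, and let $P$ be the open set of generic $v$ with $M(v)>0$. If a positive combination of elements of $P$ is zero, its partial sums form a majority cycle.

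Otherwise, separation gives a unit $\theta^\star$ that is positive on $P$. Every generic vector lies in $P$ or $-P$, so $M(v)\ge1/m$ for generic $v$ with $\langle\theta^\star,v\rangle>0$. For nongeneric $v$, the value $M(v)$ is the average of $M(v+z)$ and $M(v-z)$ for a small generic $z$. So $\theta^\star$ is a majority reward. □

## C PROOFS FOR PARETO OPTIMALITY AND THE KEMENY RULE

### C.1 Reflections and Theorem 4.1(a)

Let $a$ be a unanimous unit direction, and let $R_a$ be the reflection across $a^\perp$. For every $v$ and $i$,
$$\langle u_i,v\rangle-\langle u_i,R_av\rangle=2\langle u_i,a\rangle\langle a,v\rangle. \tag{C.1}$$

If $\langle\theta,a\rangle<0$, then $R_a\theta$ is strictly closer than $\theta$ to every $u_i$. Kemeny rewards are thus nonnegative on the open set of unanimous directions, and hence positive on it. Moreover, for uniformly random $v$,
$$K(\theta)/\pi=\tfrac12-\tfrac12\mathbb E[M(v)\operatorname{sgn}\langle\theta,v\rangle].$$
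So a majority reward on $\mathbb R^d$ is the unique Kemeny reward.

Now take an isotropic model and $w\perp a$. The reflection $R_a$ preserves both the on-policy law of $v$ and the value $\langle w,v\rangle$. Therefore
$$\langle a,F(w)\rangle=\tfrac12\mathbb E_w\big[(M(v)-M(R_av))\langle a,v\rangle\big].$$
By (C.1), the integrand is nonnegative. It is positive on an open cone around $a$, which has positive probability. So $\langle w(t),a\rangle$ has positive derivative whenever it vanishes, including at $t=0$. This proves (a). □

### C.2 The Tangential Drift

Let $\psi_i=\angle(\omega,u_i)$, and write $u_i=\omega\cos\psi_i+\tau_i\sin\psi_i$ with $\tau_i$ a unit vector orthogonal to $\omega$. In an isotropic model, put
$$z=\langle\omega,v\rangle,\qquad z_i=\langle\tau_i,v\rangle,\qquad s(\kappa)=\mathbb E_w|z_i|.$$
The law of $v$ is invariant under $v\mapsto-v$ and under orthogonal maps fixing $\omega$. Hence $s(\kappa)$ depends only on $\kappa$, and the $\tanh$ term of $F$ is parallel to $\omega$. Averaging over coordinate signs gives
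$$\begin{aligned}\mathbb E_w[\operatorname{sgn}\langle u_i,v\rangle\,v]={}&\tau_i\,\mathbb E_w\big[|z_i|\,\mathbb 1\{|z_i|\sin\psi_i>|z\cos\psi_i|\}\big]\\&+\operatorname{sgn}(\cos\psi_i)\,\omega\,\mathbb E_w\big[|z|\,\mathbb 1\{|z_i|\sin\psi_i<|z\cos\psi_i|\}\big].\end{aligned} \tag{C.2}$$

The coefficient of $\tau_i$ falls short of $s(\kappa)$ by at most $|\cot\psi_i|\,\mathbb E_w|z|$. Lemma 3.1 gives $\mathbb E_w|z|/s(\kappa)\le C(1+\kappa)^p/\kappa$. Thus
$$V:=\frac{(I-\omega\omega^\top)F(\kappa\omega)}{s(\kappa)}=\frac1m\sum_ih_i\tau_i+\zeta, \tag{C.3}$$
where
$$0\le h_i\le1,\qquad1-h_i\le\delta|\cot\psi_i|,\qquad\|\zeta\|\le\delta,$$
and $\delta=\delta(\kappa)\to0$ as $\kappa\to\infty$. In the isotropic models $\zeta=0$.

The representation (C.3) also holds in the setting of (c), with $s(\kappa)$ and $h_i$ computed for the uniform ball. To see this, let $U$ be the tilted uniform law from Appendix A.2, and let $f_x$ be the reference density. As $\kappa\to\infty$, the law $U$ concentrates at $\omega$. The on-policy density of a pair relative to $U\otimes U$ is
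$$\Lambda=f_x(y)f_x(y')/(\mathbb E_Uf_x)^2 .$$
By equicontinuity and the bounds on $f_x$, we have $\|\Lambda-1\|_2\to0$ uniformly in $x$ and $\omega$. For unit $\tau\perp\omega$, introducing $\Lambda$ changes $\langle\tau,F\rangle$ by at most
$$2\sup_x\|\Lambda-1\|_2\,\|\langle\tau,v\rangle\|_2=o(s(\kappa)),$$
by Borell's inequality.

### C.3 Descent to the Kemeny Set

Assume acute labelers, and let $Q=\{\omega:\langle\omega,u_i\rangle>0\text{ for all }i\}$. Each $u_i$ is a unanimous direction, so $\mathcal K\subset Q$.

**Lemma C.1.** *For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Suppose $\omega(t)$ stays in $Q$ and $\dot\omega=\lambda(t)V$, where $\lambda>0$, $\int\lambda\,dt=\infty$, and $V$ satisfies (C.3) with $\delta\le\delta_0$. Then eventually $\angle(\omega(t),\mathcal K)\le\varepsilon$.*

*Proof.* By compactness, choose $\rho\in(0,1)$ with $K(\omega)-\min K\ge4\rho$ whenever $\angle(\omega,\mathcal K)\ge\varepsilon$. For such an $\omega\in Q$, let $\theta^\circ$ be a nearest point of $\mathcal K$, let $\alpha=\angle(\omega,\theta^\circ)$, and let $\tau$ be the unit tangent at $\omega$ pointing toward $\theta^\circ$.

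The function $\angle(\cdot,u_i)$ is geodesically convex on the open hemisphere centered at $u_i$, which contains $Q$. For $\psi_i>0$ this gives
$$\alpha\langle\tau_i,\tau\rangle\ge\psi_i-\angle(\theta^\circ,u_i).$$
If $\psi_i>\rho$, multiplying the left side by $h_i$ changes it by at most $\pi\delta\cot\rho$. If $\psi_i\le\rho$, the triangle inequality gives
$$\alpha h_i\langle\tau_i,\tau\rangle\ge-\alpha\ge\psi_i-\angle(\theta^\circ,u_i)-2\rho .$$
Averaging over $i$, for small $\delta_0$ we obtain
$$\alpha\langle V,\tau\rangle\ge K(\omega)-\min K-2\rho-\pi\delta(1+\cot\rho)\ge\rho .$$
So the distance to $\mathcal K$ decreases at rate at least $\lambda\rho/\pi$ whenever it is at least $\varepsilon$. □

### C.4 Proof of Theorem 4.1(b) and (c)

**Part (b).** By (a) and cone duality, $w(t)$ is a nonzero nonnegative combination of the $u_i$ for $t>0$. Hence $\cos\psi_i\ge c_0:=\min_{j,l}\langle u_j,u_l\rangle>0$ for every $i$, and $\omega(t)\in Q$.

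Given $\varepsilon$, choose $\kappa_0$ with $\delta(\kappa)\le\delta_0$ for $\kappa\ge\kappa_0$. For $0<\kappa\le\kappa_0$, Eq. (C.2) gives
$$\dot\kappa\ge\mathbb E_w\big[|z|\,\mathbb 1\{|z_1|<c_0|z|\}\big]-\tfrac12\beta\kappa\,\mathbb E_wz^2 .$$
The first term is a positive continuous function of $\kappa\in[0,\kappa_0]$, and it does not depend on $\beta$. For small $\beta$, the norm therefore reaches $\kappa_0$ and stays above it.

From then on $\dot\omega=(s(\kappa)/\kappa)V$. By (3.2) and $\kappa^2\le2Lt$, we have $s(\kappa)/\kappa\ge ct^{-3/4}$ for $t\ge1$. Lemma C.1 applies.

**Part (c).** Here $\kappa=1/\beta$, and after rescaling time $\dot\omega=V$. It remains to show that $\omega$ enters $Q$ and stays there.

Take a unanimous unit vector $a$ with $\langle\omega(0),a\rangle>0$. Decrease $c_0$ so that also $\langle u_i,a\rangle\ge c_0$ for all $i$. Fix $j$, and put
$$a(t)=(1-\ell(t))\,a+\ell(t)\,u_j,\qquad\ell(t)=\min\{1,c_0t/8\}.$$
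Then $\|a(t)\|\le1$, $\|\dot a(t)\|\le c_0/4$, and $\langle u_i,a(t)\rangle\ge c_0$.

Suppose $\langle\omega(t),a(t)\rangle=0$. Then $\sin\psi_i\,\langle\tau_i,a(t)\rangle\ge c_0$, so both factors are at least $c_0$. Eq. (C.3) gives $\langle V,a(t)\rangle\ge c_0-2\delta$.

If $\delta\le c_0/4$, the function $\langle\omega(t),a(t)\rangle$ would thus have positive one-sided derivatives at any zero. It starts positive, so it stays positive. Hence $\langle\omega(t),u_j\rangle>0$ for all $t\ge8/c_0$ and all $j$. Lemma C.1 completes the proof. □

## D PROOFS FOR POLYNOMIAL REWARD MODELS

Let $G\subset V_k$ be the closed cone of rewards $h\circ r^\star$, where $h$ is a polynomial that is nondecreasing on $r^\star(\Omega)$. Let $G_1$ be its compact set of unit vectors. Each $g\in G_1$ is a strictly increasing function of $r^\star$, so it induces the majority ranking.

### D.1 Every Other Reward Has an Informative Tie

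**Lemma D.1.** *If $r\in V_k$ lies outside $G\cup(-G)$, there are interior points $z,z'$ of $\Omega$ with*
$$r(z)=r(z'),\qquad r^\star(z)\ne r^\star(z'),\qquad\nabla r(z)\neq0 .$$

*Proof.* Suppose not. Near each interior point with $\nabla r\ne0$, the function $r^\star$ is then constant on level sets of $r$. The two gradients are thus linearly dependent on an open set, and hence everywhere. By the Jacobian criterion, $r$ and $r^\star$ are algebraically dependent.

Two algebraically dependent nonconstant polynomials over a field are univariate polynomials in a common polynomial over that field (Arzhantsev & Petravchuk, 2007). Since $r^\star$ is indecomposable, $r=h\circ r^\star$ for a real polynomial $h$.

As $r\notin G\cup(-G)$, the polynomial $h$ is not monotone on the interval $r^\star(\Omega)$. There is therefore an open set of interior levels $s$ with $h'(s)\ne0$ and $h(s)=h(s')$ for another interior level $s'$. Choose such an $s$ that is a regular value of $r^\star$. Interior points at levels $s$ and $s'$ have the three stated properties, a contradiction. □

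### D.2 Proof of Theorem 5.1

For a function $f$, write $\Delta f=f(\phi_i)-f(\phi_j)$. For a unit reward $r$ with policy $\pi\propto\pi_{\rm ref}e^{r/\beta}$, define
$$I_r(f)=\mathbb E\sum_{i\ne j}\pi_i\pi_j|\Delta f| .$$

**Reward gaps are small.** As in (A.2),
$$I_r(r)\le C\beta\int_{\Omega^2}\frac{|r(y)-r(y')|}{\beta}\,e^{-|r(y)-r(y')|/\beta}\,dy\,dy' .$$
If unit rewards $r_l$ converge to $r$ and $\beta_l\to0$, the bounded integrand tends to zero almost everywhere, because $r$ is a nonconstant polynomial. By compactness of the unit sphere,
$$\sup_{\|r\|=1}I_r(r)=o(\beta). \tag{D.1}$$

**Majority gaps are larger.** Let $\mathcal A$ be a compact set of unit rewards disjoint from $G\cup(-G)$. We claim that, for small $\beta$,
$$I_r(g)\ge c_{\mathcal A}\,\beta\qquad\text{for all }r\in\mathcal A,\ g\in G_1. \tag{D.2}$$
It suffices to prove this near each $r_0\in\mathcal A$. Take $z,z'$ from Lemma D.1. There are neighborhoods $N\ni z$ and $N'\ni z'$ and a nonempty open set $N''$, all in $\Omega$, such that the following hold for every $r$ near $r_0$.

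1. For $y\in N$, $y'\in N'$, and $g\in G_1$, we have $|g(y)-g(y')|\ge c$. This follows from $r^\star(z)\neq r^\star(z')$ and compactness of $G_1$.
2. For each $y'\in N'$, the set $\{y\in N:|r(y)-r(y')|\le\beta\}$ has volume at least $c\beta$. To obtain this, take $N$ to be a thin cylinder along $\nabla r_0(z)$, and then take $N'$ small. Along each axial segment of $N$, the reward has bounded derivative and passes from below $r(y')-c$ to above $r(y')+c$.
3. The values of $r$ on $N''$ are below its values on $N'$. Take $N''$ near a point where $r_0<r_0(z)$, and shrink $N'$.

With probability at least $c\beta$, candidate 2 lies in $N'$, candidate 1 lies in the set from item 2, and all other candidates lie in $N''$. On this event $\pi_1,\pi_2\ge1/(eB)$. Item 1 now proves (D.2).

**Convergence.** For unit $r$, put $\rho(r)=\max_{g\in G_1}\langle r,g\rangle$. This equals $1$ exactly on $G_1$. It is at most $0$ on $-G_1$, because increasing functions of the same variable have nonnegative covariance.

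The starting reward does not depend on $\beta$. It has $\rho>0$, since $\langle r^\star,F(0)\rangle\ge\frac1m\mathbb E_0|\Delta r^\star|>0$. Let $\rho_0=\min\{\rho(r(0)),1/2\}$, fix $\epsilon'\in(0,1/2)$, and set
$$\mathcal A=\{r:\|r\|=1,\ \rho_0\le\rho(r)\le1-\epsilon'\}.$$
This set is compact and disjoint from $G\cup(-G)$.

Let $Z\le1$ be the probability that a draw is kept. For $r\in\mathcal A$ and $g\in G_1$, the normalized flow satisfies
$$Z\langle g,\dot r\rangle=\mathbb E\sum_{i\ne j}\pi_i\pi_j\big(M-\tanh(\Delta r/2)\big)\big(\Delta g-\langle g,r\rangle\Delta r\big)\ge\tfrac1mI_r(g)-CI_r(r),$$
because $M\Delta g\ge|\Delta g|/m$ and $\Delta g$ is uniformly bounded. By (D.1) and (D.2), the right side is at least $c\beta$ for small $\beta$.

Applying this to a maximizing $g$ shows that $\rho(r(t))$ increases at rate at least $c\beta$ while $r(t)\in\mathcal A$. Hence $\rho(r(t))\ge1-\epsilon'$ for all large $t$.

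Finally, if unit rewards converge to some $g\in G_1$, their pairwise signs converge almost everywhere to those of $r^\star$. The feature densities are uniformly bounded and $G_1$ is compact. For small enough $\epsilon'$, every unit reward with $\rho\ge1-\epsilon'$ therefore misorders a new candidate set with probability at most $\varepsilon$. □
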